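\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\va}{\vec a}
\newcommand{\vb}{\vec b}
\newcommand{\vc}{\vec c}
\newcommand{\vg}{\vec g}
\newcommand{\vr}{\vec r}
\newcommand{\vv}{\vec v}
\newcommand{\x}{\vec x}
\newcommand{\y}{\vec y}
\newcommand{\z}{\vec z}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\I}{\mathbf I}
\newcommand{\R}{\mathbf R}
\newcommand{\Sig}{\boldsymbol\Sigma}
\newcommand{\Proj}{\boldsymbol\Pi}
\newcommand{\reals}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Decision Cones and the Cost of Eventual Recovery\\
by Orthogonal Matching Pursuit}
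\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a signal $\y=\A\x_0$ in $d$ dimensions be built from $m$ out of $n\ge 2d$
atoms. Plumbley observed that Orthogonal Matching Pursuit (OMP) may select
wrong atoms and still recover $\x_0$ \emph{eventually}, after more than $m$
steps. We ask how many extra steps are unavoidable when we are free to design
both the directions and the lengths of the atoms. The answer is $m^2/d$, up to
logarithmic factors. For every atom set, recovery of all $m$-term
representations in $m+w$ steps requires
$w+1\ge c\,(m^2/d)\ln(2d/m)/\ln n$. In the other direction, if $d\ge Cm\ln n$
then there are unit-norm dictionaries with $w\le C(m^2/d)\ln n$. The lower
bound uses only the division of signal space into convex cones by the decisions
of the algorithm. It therefore also holds for Orthogonal Least Squares, for
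weighted and preconditioned OMP, and for the homotopy method. Its main
ingredient is a geometric fact: a convex set of large Gaussian measure must
contain a sparse point.
\end{abstract}

\noindent\textbf{Keywords:} Sparse representations, Orthogonal Matching Pursuit
(OMP), eventual recovery, convex cones, Gaussian measure.

\section{Introduction}

Let $\A=[\va_1,\dots,\va_n]$ be a real $d\times n$ matrix of nonzero atoms, and
let $\y=\A\x_0$, where $\x_0$ has exactly $m\ge1$ nonzeros. We call $\x_0$ an
\emph{$m$-term representation}. The atoms in its support are \emph{true} and
the others are \emph{wrong}. The atoms may have any lengths, and we reserve the
word \emph{dictionary} for the unit-norm case.

Orthogonal Matching Pursuit (OMP) \cite{Pati} searches for $\x_0$ one atom at a
time. Starting from the residual $\vr=\y$, each step selects an atom maximizing
$|\va_j^T\vr|$, with ties broken in a fixed order. It then replaces $\vr$ by the
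component of $\y$ orthogonal to all the atoms selected so far. When $\vr=\vec0$
it returns the coefficients of $\y$ in the selected atoms.

At the end of his study of polar polytopes, Plumbley \cite{Plumbley} pointed out
that a wrong selection need not be fatal, since a wrong atom can receive a zero
coefficient at the end. He called this \emph{eventual} recovery, gave an example
with two atoms of different lengths, and left its usefulness open (see also
\cite{Sturm}). Let us say that an algorithm \emph{recovers $\x_0$ in $m+w$ steps}
if it returns $\x_0$, having selected every true atom during its first $m+w$
steps. This paper concerns the following question.
\begin{quote}
Given $d$, $n$ and $m$, what is the least $w$ for which \emph{some} atom set
lets OMP recover every $m$-term representation in $m+w$ steps?
\end{quote}
We write $w^*(d,n,m)$ for this number. An orthonormal basis needs no extra
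steps, so we consider redundant atom sets, with $n\ge 2d$.

For Basis Pursuit the limits of design are well understood. Donoho
\cite{Donoho} identified recovery of all sparse representations with
neighbourliness of the polytope $P=\conv\{\pm\va_j\}$. The theorems of McMullen
and Shephard \cite{McMullenShephard} and of Linial and Novik \cite{LinialNovik}
then restrict every atom set, and the best achievable $m$ is of order
$d/(1+\ln(n/d))$. We seek an obstruction of the same generality for the number
of steps taken by OMP.

\subsection{Guarantees and counterexamples for OMP}

Two well-known guarantees lie at opposite ends of the range of $w$.

\begin{theorem}[Tropp \cite{Tropp}]\label{thm:tropp}
For a dictionary with coherence $\mu=\max_{i\ne j}|\va_i^T\va_j|$, OMP recovers
every $m$-term representation in $m$ steps if $m<\frac12(1+\mu^{-1})$.
\end{theorem}

For $n\ge 2d$ this reaches only $m$ of order $\sqrt d$. To state the second
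result, let $\delta_k$ be the least $\delta$ such that
$(1-\delta)\|\x\|^2\le\|\A\x\|^2\le(1+\delta)\|\x\|^2$ for all $\x$ with at
most $k$ nonzeros. Unmarked norms are Euclidean for vectors and spectral for
matrices.

\begin{theorem}[Zhang \cite{Zhang}]\label{thm:zhang}
If $\delta_{31m}<1/3$, then OMP recovers every $m$-term representation in $30m$
steps.
\end{theorem}

Random atom sets satisfy this condition with $d$ of order $m\ln n$. Cohen,
Dahmen and DeVore \cite{CDD} simplified the proof, and Wang and Shim
\cite{WangShim} reduced the number of steps to $\lceil 2.8m\rceil$ under a
stronger condition of the same kind.

The negative results for such algorithms that we know from the literature
concern particular matrices or particular random ensembles. Mo \cite{Mo} showed
that $\delta_{m+1}<1/\sqrt{m+1}$ suffices for $w=0$, and constructed matrices on
the boundary for which it fails. Rauhut \cite{Rauhut} showed that the first
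selection can be wrong for random partial Fourier matrices. Su, Bogdan and
Cand\`es \cite{SBC} showed that the Lasso path for a Gaussian matrix contains
many wrong atoms when $m$, $d$ and $n$ are proportional. These results leave
room for a carefully designed atom set to do much better. A square-root
obstruction valid for all matrices is known for the different task of
estimating each coordinate of an arbitrary vector, with error proportional to
its $\ell_1$ norm (see \cite{NNW}).

\subsection{The cost of eventual recovery}

Our main result holds for a class of algorithms that we call \emph{linear
pursuits}. The class is defined in Section~\ref{sec:cones} and includes OMP.

\begin{theorem}[Lower bound for all atom sets]\label{thm:lower}
Let $\A$ be any $d\times n$ atom set with $n\ge 2d$, and let $1\le m\le d$. If a
linear pursuit recovers every $m$-term representation in $m+w$ steps, then
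\begin{equation}\label{eqn:lower}
  w+1\;\ge\;10^{-5}\,\frac{m^2}{d}\cdot\frac{\ln(2d/m)}{\ln n}.
\end{equation}
\end{theorem}

To confirm that $m^2/d$ is the right quantity, we also prove a converse.

\begin{theorem}[Upper bound]\label{thm:upper}
If $n\ge 2d$ and $d\ge 10^5\,m\ln n$, then there is a $d\times n$ dictionary for
which OMP recovers every $m$-term representation in $m+w$ steps, where
$w\le 10^5\,(m^2/d)\ln n$.
\end{theorem}

We have not tried to optimize the constants. When $n$ is polynomial in $d$ and
$m$ is a power of $d$ below the first, the ratio of logarithms in
\eqref{eqn:lower} is bounded below. The two theorems then give the following.

\begin{corollary}\label{cor:exponent}
Fix $\frac12<\alpha<1$ and $\beta>1$. There are constants $c,C>0$ such that, for
all large $d$ and all $n$ with $2d\le n\le d^\beta$,
\[
  c\,d^{2\alpha-1}\;\le\; w^*(d,n,\floor{d^\alpha})\;\le\; C\,d^{2\alpha-1}\ln d .
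\]
\end{corollary}

The point of Theorem~\ref{thm:lower} is its dependence on $w$. One might expect
that, if about $\sqrt d$ true atoms are needed to provoke one wrong selection,
then about $w\sqrt d$ are needed to provoke $w$ of them. In fact about
$\sqrt{wd}$ are enough, even though the algorithm changes its tests after every
selection.

Section~\ref{sec:cones} describes the cones on which a pursuit makes a fixed
sequence of decisions. Section~\ref{sec:sparse} finds sparse points in convex
sets, and Section~\ref{sec:delete} shows how to keep such points away from the
selected atoms. These are combined in Section~\ref{sec:lower} to prove
Theorem~\ref{thm:lower}. Section~\ref{sec:upper} treats unit-norm dictionaries
and proves Theorem~\ref{thm:upper}, after which we conclude.

\section{Decision cones}\label{sec:cones}

In a \emph{linear pursuit}, each step has an ordered, nonempty list of at most
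$2n$ options. An option consists of a test vector $\vv\in\reals^d$ and an atom.
The algorithm takes the first option in the list that maximizes $\vv^T\y$, and
we say that it selects the corresponding atom. The list may depend in any way on
$\A$ and on the options taken earlier, but not otherwise on $\y$. An atom may be
selected more than once. If the algorithm has a stopping rule, we formally let
it continue, which does not affect its earlier steps.

Let $\Proj$ be the orthogonal projection onto the complement of the span of the
atoms already selected. The following are all linear pursuits.
\begin{enumerate}
\item OMP, with test vectors $\pm\Proj\va_j$.
\item Orthogonal Least Squares, or forward regression, with test vectors
  $\pm\Proj\va_j/\|\Proj\va_j\|$, taken to be zero if $\Proj\va_j=\vec0$.
\item Either of these with weights on the atoms, with a linear preconditioner,
  or with a separate sensing dictionary \cite{SchnassV}.
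\item The homotopy method for Basis Pursuit \cite{DonohoTsaig}, with each
  addition or removal of an atom counted as a step. For a given signed active
  set, there are at most $2n$ optimality conditions at penalty $\lambda$, each
  of the form $\vec u^T\y\le\lambda b$. As $\lambda$ decreases, the first to fail
  is the one maximizing $\vec u^T\y/b$ among those with $b>0$.
\end{enumerate}

The next observation is familiar from post-selection inference \cite{TTLT}. It
is the only property of the algorithm that the lower bound will use.

\begin{lemma}\label{lem:cones}
The first $t$ steps of a linear pursuit partition $\reals^d$ into at most
$(2n)^t$ convex sets, on each of which the sequence of selected atoms is
constant.
\end{lemma}

\begin{proof}
Fix a sequence of $t$ options. Given the earlier choices, option $j$ is taken
exactly when $\vv_j^T\y>\vv_l^T\y$ for all $l<j$ and $\vv_j^T\y\ge\vv_l^T\y$ for
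all $l>j$. These conditions are convex in $\y$, and so is their conjunction over
the $t$ steps.
\end{proof}

We call these sets the \emph{decision cones}.

\subsection{Visualizing the decision cones}

Consider the polar polytope
$P^*=\{\vc : |\va_j^T\vc|\le 1 \text{ for all } j\}$. At its first step OMP
follows the ray through $\y$ until it leaves $P^*$, and selects the atom
belonging to the facet that it crosses. The first decision cones are thus the
cones over the facets of $P^*$, and later steps subdivide them.

In the example of \cite{Plumbley}, $\va_1=[1,0]^T$ and
$\va_2=[\sqrt2,\sqrt2]^T$. Since $\va_2^T\va_1>\va_1^T\va_1$, the signal $\va_1$
lies in the cone belonging to $\va_2$, and OMP wastes a step. We will find the
same situation on a larger scale in every redundant atom set: a decision cone
containing a sparse signal that omits many of the atoms selected on that cone.

\section{Sparse points in convex sets}\label{sec:sparse}

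Write $\gamma_N$ for the standard Gaussian measure on $\reals^N$, and $\varphi$
for the density of $\gamma_1$. The boundary of a convex set has measure zero, so
we may replace a convex set by its interior without changing its measure.

We use Talagrand's transportation inequality in its triangular form, which is
what the coordinate-by-coordinate proof gives.

\begin{theorem}[Talagrand \cite{Talagrand}; see also \cite{BKM}]
\label{thm:talagrand}
Let $\nu$ be a probability measure on $\reals^N$ whose relative entropy with
respect to $\gamma_N$ is at most $L$, and let $\vg$ have law $\gamma_N$. Then
there is a random vector $\vec X$ with law $\nu$ such that each $X_i$ is a
function of $g_1,\dots,g_i$, and $\E\|\vec X-\vg\|^2\le 2L$.
\end{theorem}

Define $\psi(p)=p^2(2+\ln(1/p))$ for $0<p\le1$, and $\psi(0)=0$. This function is
increasing and convex on $[0,1]$.

\begin{theorem}[Sparse Point Theorem]\label{thm:sparse}
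Let $K\subset\reals^N$ be open and convex, with $\gamma_N(K)\ge e^{-L}$. Let $s$
be the least number of nonzeros of a point of $K$. Then
\begin{equation}\label{eqn:sparse}
  N\,\psi(s/N)\le 70L .
\end{equation}
For $s\ge1$ this reads $s^2\,(2+\ln(N/s))\le 70NL$.
\end{theorem}

A bound of order $\sqrt{NL}$ can be obtained from concentration in Hamming
distance \cite{Marton}: some points $\x\in K$ and $\x'\in-K$ agree in most
coordinates, and $(\x-\x')/2\in K$. This is close to the partial colouring
argument of discrepancy theory \cite{Spencer}. To gain the logarithm we average
over many points instead of two, an idea related to barycentric transport
\cite{GRST}.

\begin{proof}
Apply Theorem~\ref{thm:talagrand} to $\gamma_N$ conditioned on $K$. This measure
has relative entropy $\ln(1/\gamma_N(K))\le L$, and the resulting $\vec X$ lies
in $K$ almost surely.

For $i=1,\dots,N$ in turn, we either reveal nothing about $g_i$ or reveal which
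side of a threshold it lies on. Let $\mathcal F_i$ be the finite
$\sigma$-algebra generated by the first $i$ answers. Given $\mathcal F_{i-1}$,
put
\[
  \Delta_i^2=\E[(X_i-g_i)^2\mid\mathcal F_{i-1}],\qquad
  \bar X_i=\E[X_i\mid\mathcal F_{i-1}],
\]
with $\Delta_i\ge0$. We choose the question, and a number $p_i$, as follows.
\begin{enumerate}
\item If $\Delta_i\ge\varphi(1)$, reveal nothing and set $p_i=1$.
\item If $\Delta_i<\varphi(1)$ and $\bar X_i=0$, reveal nothing and set $p_i=0$.
\item If $\Delta_i<\varphi(1)$ and $\bar X_i>0$, consider the continuous function
  \[
    h(\theta)=\E[X_i\,1_{\{g_i\le\theta\}}\mid\mathcal F_{i-1}].
  \]
  Since $g_i$ is independent of $\mathcal F_{i-1}$ and
  $\E[g_i1_{\{g_i\le\theta\}}]=-\varphi(\theta)$, we have
  $|h(\theta)+\varphi(\theta)|\le\Delta_i$. Thus $h(1)<0$, while
  $h(\theta)\to\bar X_i>0$ as $\theta\to\infty$. Choose $\theta>1$ with
  $h(\theta)=0$, and note that $\varphi(\theta)\le\Delta_i$. Reveal whether
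  $g_i\le\theta$, and set $p_i=\gamma_1((\theta,\infty))$.
\item If $\Delta_i<\varphi(1)$ and $\bar X_i<0$, apply the third rule to $-X_i$
  and $-g_i$.
\end{enumerate}
In every case, the probability given $\mathcal F_{i-1}$ that
$\E[X_i\mid\mathcal F_i]\ne0$ is at most $p_i$.

Let $\vec Y=\E[\vec X\mid\mathcal F_N]$. By convexity, $\vec Y\in K$. Each
complete sequence of answers describes a box
$\{\vg\in J_1\times\dots\times J_N\}$, where each $J_i$ is a half-line or
$\reals$. Conditionally on this box the coordinates of $\vg$ are still
independent. Since $X_i$ depends only on $g_1,\dots,g_i$, its conditional mean
does not depend on $J_{i+1},\dots,J_N$. Hence $Y_i=\E[X_i\mid\mathcal F_i]$, and
\begin{equation}\label{eqn:count}
  s\le\sum_i\Pr(Y_i\ne0)\le\sum_i\E p_i .
\end{equation}

We claim that $\psi(p_i)\le 35\Delta_i^2$. In the first case
$\psi(1)=2\le 2\Delta_i^2/\varphi(1)^2=4\pi e\,\Delta_i^2\le35\Delta_i^2$. The
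second case is trivial. In the other two, $p_i\le\varphi(\theta)/\theta$ with
$\theta>1$, so
\[
  \psi(p_i)\le\frac{\varphi(\theta)^2}{\theta^2}
  \Bigl(2+\ln\sqrt{2\pi}+\ln\theta+\frac{\theta^2}{2}\Bigr)
  \le 4\varphi(\theta)^2\le4\Delta_i^2 .
\]
Now \eqref{eqn:count} and Jensen's inequality give
\[
  N\psi(s/N)\le\sum_i\E\,\psi(p_i)\le 35\,\E\|\vec X-\vg\|^2\le 70L .\qedhere
\]
\end{proof}

\subsection{Visualizing the Sparse Point Theorem}

Take the cube $|x_j|<b$ with $b=\sqrt{2\ln(40N)}$, and let $K$ be the part of it
where $\sum_jx_j>\sqrt N$. The halfspace has Gaussian measure greater than
$0.15$, and the complement of the cube has measure at most $2Ne^{-b^2/2}=0.05$.
So $\gamma_N(K)>0.1$. Every point of $K$ needs at least $\sqrt N/b$ nonzeros to
reach the halfspace. For bounded $L$, therefore, \eqref{eqn:sparse} has the
correct order, including its logarithm.

\section{Deleting atoms from a redundant set}\label{sec:delete}

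A sparse signal in a decision cone is no obstacle to recovery if it uses the
atoms selected on that cone. We therefore want to delete many of those atoms
before applying Theorem~\ref{thm:sparse}, without losing too much measure. This
is where redundancy is needed.

We first choose coordinates in which no single atom is essential. The
construction is an approximate version of the radial isotropic position of
Barthe \cite{Barthe} and Forster \cite{Forster}. It serves only to define a
probability measure on signals, and the algorithm continues to use the original
atoms.

\begin{lemma}\label{lem:position}
Let $n\ge2d$, and suppose that any $m$ atoms of $\A$ are linearly independent.
Then there are an integer $r$ with $m\le r\le d$, a set $U$ of $2r$ indices, an
injective linear map $\mathbf H:\reals^r\to\reals^d$, and vectors
$\vb_j\in\reals^r$ for $j\in U$, such that $\mathbf H\vb_j$ is a positive
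multiple of $\va_j$ and
\begin{equation}\label{eqn:position}
  \sum_{j\in U}\vb_j\vb_j^T=\I,\qquad \|\vb_j\|^2\le\tfrac23\quad(j\in U).
\end{equation}
\end{lemma}

\begin{proof}
Write $\rank U$ for the dimension of the span of the atoms indexed by $U$. Choose
a minimal nonempty $U$ with $|U|\ge2\rank U$, which is possible since $n\ge2d$,
and put $r=\rank U\ge1$. By minimality $|U|=2r$, and $|U'|\le2\rank U'$ for every
$U'\subset U$. The Rado--Horn theorem \cite{Horn,Rado} states that a set with the
latter property is a disjoint union of two independent sets. Thus
$U=U_1\cup U_2$, where each part indexes a basis of the span. Also $U$ contains
$r+1$ dependent atoms, so $r\ge m$.

Identify the span with $\reals^r$. For $\tau\in\reals^U$ put
\[
  \mathbf S=\sum_{j\in U}e^{\tau_j}\va_j\va_j^T,\qquad
  f(\tau)=\ln\det\mathbf S-\tfrac12\sum_{j\in U}\tau_j .
\]
Keeping only the terms for $U_1$ and $U_2$ in the Cauchy--Binet formula, we
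obtain constants $D_1,D_2>0$ with
\[
  \det\mathbf S\ge D_1e^{\sum_{U_1}\tau_j}+D_2e^{\sum_{U_2}\tau_j}
  \ge2\sqrt{D_1D_2}\;e^{\frac12\sum_U\tau_j}.
\]
So $f$ is bounded below, and $f(\tau)+\frac16\sqrt{1+\|\tau\|^2}$ attains its
minimum. At a minimizer we have $\|\nabla f\|\le\frac16$. There we take
$\mathbf H=\mathbf S^{1/2}$ and $\vb_j=e^{\tau_j/2}\mathbf S^{-1/2}\va_j$. The
first part of \eqref{eqn:position} is immediate, and the second follows from
$\partial f/\partial\tau_j=\|\vb_j\|^2-\frac12$.
\end{proof}

A small group of atoms may still be essential. To delete a fixed fraction of any
group, we use the restricted invertibility principle of Bourgain and Tzafriri
\cite{BT}, in the following form.

\begin{theorem}[Spielman and Srivastava \cite{SS}]\label{thm:ss}
Let $\mathbf Z$ be a nonzero $k\times k$ matrix and let $0<\epsilon<1$. Then some
set of at least $\floor{\epsilon^2\|\mathbf Z\|_F^2/\|\mathbf Z\|^2}$ columns of
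$\mathbf Z$ has a Gram matrix whose eigenvalues are all at least
$(1-\epsilon)^2\|\mathbf Z\|_F^2/k$.
\end{theorem}

\begin{lemma}[Deletion]\label{lem:delete}
Let the $\vb_j$ satisfy \eqref{eqn:position}. Let $C\subset\reals^r$ be open and
convex with $\gamma_r(C)\ge1/M$, and let $T\subset U$ have at most $t$ elements.
Then there is a set $T'\subset T$ with $|T'|\ge\floor{|T|/12}$, nonempty if $T$
is nonempty, such that the vectors $\vb_j$ with $j\in U\setminus T'$ span
$\reals^r$ and the open convex set
\[
  K=\Bigl\{\xi\in\reals^{U\setminus T'} :
  \sum_{j\in U\setminus T'}\xi_j\vb_j\in C\Bigr\}
\]
has Gaussian measure at least $\exp(-23\ln M-8t)$.
\end{lemma}

\begin{proof}
Let $\B_T$ be the matrix with columns $\vb_j$, $j\in T$. We first find $T'$ of
the required size with
\begin{equation}\label{eqn:small}
  \|\B_{T'}\|^2\le\tfrac{11}{12}.
\end{equation}
If $T$ is empty, take $T'$ empty. If $1\le|T|<12$, any single element will do.
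Otherwise let $\mathbf Z=(\I-\B_T^T\B_T)^{1/2}$. By \eqref{eqn:position} this is
well defined, with $\|\mathbf Z\|\le1$ and $\|\mathbf Z\|_F^2\ge|T|/3$.
Theorem~\ref{thm:ss} with $\epsilon=\frac12$ gives $|T'|\ge\floor{|T|/12}$ and
$\I-\B_{T'}^T\B_{T'}\succeq\frac1{12}\I$, which is \eqref{eqn:small}.

If $\xi$ is standard Gaussian, then $\sum_{j\in U\setminus T'}\xi_j\vb_j$ has a
centred Gaussian law $\nu$ with covariance $\Sig=\I-\B_{T'}\B_{T'}^T$. We have
$\frac1{12}\I\preceq\Sig\preceq\I$, which proves the spanning assertion. The
measure of $K$ is $\nu(C)$.

Let $\mathbf P$ be the orthogonal projection onto the range of $\B_{T'}$, which
has dimension at most $t$. Then $\Sig^{-1}-\I\preceq11\,\mathbf P$ and
$\det\Sig\le1$, so
\[
  \frac{d\nu}{d\gamma_r}(\z)\ge\exp\bigl(-\tfrac{11}2\|\mathbf P\z\|^2\bigr).
\]
For $\z$ with law $\gamma_r$ we have $\E\exp(\|\mathbf P\z\|^2/4)\le2^{t/2}$.
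Conditioning on $\z\in C$ increases this expectation by a factor of at most $M$.
Jensen's inequality therefore gives
\[
  \E\bigl[\|\mathbf P\z\|^2\bigm|\z\in C\bigr]\le4\ln M+2t\ln2 .
\]
A second application of Jensen's inequality gives
\[
  \nu(C)\ge\gamma_r(C)\exp\bigl(-\tfrac{11}2(4\ln M+2t\ln2)\bigr)
  \ge\exp(-23\ln M-8t).\qedhere
\]
\end{proof}

\section{The lower bound}\label{sec:lower}

We can now state the obstruction without reference to any algorithm.

\begin{theorem}\label{thm:cells}
Let $n\ge2d$, and suppose that any $m$ atoms of $\A$ are linearly independent.
Let $\reals^d$ be covered by convex sets $C_1,\dots,C_M$, where each $C_h$ is
labelled by a nonempty set $T_h$ of at most $t$ atom indices. If
\begin{equation}\label{eqn:cells}
  m^2\ln(2d/m)>140\,d\,(23\ln M+8t),
\end{equation}
then there are an index $h$ and an $m$-term representation $\x_0$ such that
$\A\x_0\in C_h$ and at least $\max(1,\floor{|T_h|/12})$ elements of $T_h$ lie
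outside the support of $\x_0$.
\end{theorem}

\begin{proof}
Take $U$, $r$, $\mathbf H$ and $\vb_j$ from Lemma~\ref{lem:position}. The convex
sets $\mathbf H^{-1}(C_h)$ cover $\reals^r$, so one of them has Gaussian measure
at least $1/M$. Fix this $h$ and let $C$ be the interior of that set. Apply
Lemma~\ref{lem:delete} with $T=T_h\cap U$. We obtain $T'$ and an open convex set
$K\subset\reals^N$, where
\[
  N=|U\setminus T'|,\qquad m\le r\le N\le2d,\qquad
  \gamma_N(K)\ge e^{-L},\qquad L=23\ln M+8t .
\]

Suppose that every point of $K$ had at least $m$ nonzeros. The function
$(2+\ln(N/m))/N$ decreases in $N$ for $N\ge m$, so Theorem~\ref{thm:sparse} would
give
\[
  70L\ge N\psi(m/N)\ge\frac{m^2}{2d}\bigl(2+\ln(2d/m)\bigr),
\]
contrary to \eqref{eqn:cells}. Hence $K$ has a point with fewer than $m$
nonzeros. As $K$ is open and $N\ge m$, it also has a point $\xi$ with exactly $m$
nonzeros.

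Each $\mathbf H\vb_j$ is a positive multiple of $\va_j$, so
$\mathbf H\sum_j\xi_j\vb_j=\A\x_0$ for an $m$-term representation $\x_0$
supported in $U\setminus T'$. This signal lies in $C_h$. The support of $\x_0$
avoids $(T_h\setminus U)\cup T'$, a nonempty subset of $T_h$ with at least
\[
  |T_h\setminus U|+\floor{|T_h\cap U|/12}\ge\floor{|T_h|/12}
\]
elements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Any $m$ atoms are linearly independent. Otherwise two different $m$-term
representations on the same support would give the same signal, and they could
not both be recovered.

Put $t=12(w+1)$. If $t>m$, then \eqref{eqn:lower} follows from
$m\ln(2d/m)\le d$. So assume that $t\le m$, and suppose that \eqref{eqn:lower}
fails.

Take the $M\le(2n)^t$ decision cones of Lemma~\ref{lem:cones}, and label each by
the set of atoms selected on it in the first $t$ steps. Since $n\ge2$,
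\[
  140\,d\,(23\ln M+8t)\le140\,d\cdot58\,t\ln n
  <10^5\,d\,(w+1)\ln n<m^2\ln(2d/m).
\]
Theorem~\ref{thm:cells} therefore gives an $m$-term representation for which the
number of distinct true atoms selected in the first $t$ steps is at most
\[
  |T_h|-\floor{|T_h|/12}\le t-\floor{t/12}=t-w-1 .
\]
Each of the remaining $m+w-t$ steps selects at most one more. So at most $m-1$
true atoms are selected in $m+w$ steps, which is a contradiction.
\end{proof}

In particular, suppose that $d\le\kappa\,m\ln n$, as for the random atom sets
used with Theorem~\ref{thm:zhang}. Then
$w+1\ge10^{-5}(\ln2)\,m/(\kappa\ln^2n)$. At this dimension, no choice of atoms
can reduce the number of extra steps in Zhang's theorem by more than a factor of
order $\ln^2 n$.

\subsection{Relationship to clustering}

Plumbley \cite{Plumbley} remarked that solving Basis Pursuit by a search over
the vertices of $P^*$ resembles clustering: the signal is assigned to the target
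vector with which it has the largest dot product. One might hope that a short
list of well-chosen targets could at least identify one true atom.
Theorem~\ref{thm:cells} with $t=1$ limits this possibility.

\begin{corollary}
Let $n\ge2d$, and suppose that any $m$ atoms are linearly independent. Let
$\vc_1,\dots,\vc_M\in\reals^d$ each be labelled by one atom, and assign $\y$ to
the first $\vc_h$ maximizing $\vc_h^T\y$. If the resulting label is a true atom
for every $m$-term representation, then
\[
  23\ln M+8\ge\frac{m^2\ln(2d/m)}{140\,d}.
\]
\end{corollary}

When $m$ is proportional to $d$, exponentially many targets are needed, whether
or not they are vertices of $P^*$.

\section{Unit-norm dictionaries}\label{sec:upper}

We now show that the lower bound is attained, up to logarithms, by OMP itself
with atoms of equal length.

An ordered list of independent atoms has a factorization $\mathbf Q\R$, where
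$\mathbf Q$ has orthonormal columns and $\R$ is upper triangular with positive
diagonal. We call $\R$ the \emph{triangular factor} of the list. The next proof
groups the steps by the size of the coefficients still to be found, in the
spirit of \cite{Zhang,CDD}.

\begin{lemma}\label{lem:triangular}
Suppose that every ordered list of at most $2m$ distinct atoms is independent,
and that its triangular factor satisfies $\|\R-\I\|\le\delta\le\frac1{10}$. Then
OMP recovers every $m$-term representation in $m+w$ steps, where
$w=\floor{32\delta^2m}$.
\end{lemma}

\begin{proof}
While the residual is nonzero we have $\vr^T\y=\|\vr\|^2>0$. Some true atom then
has nonzero correlation with $\vr$, so OMP selects a new atom. Run OMP until the
residual vanishes or $w+1$ wrong atoms have been selected. List the selected
atoms in order, followed by any unselected true atoms. The list has at most
$m+w+1\le2m$ entries. Factor it as $\mathbf Q\R$, let $\x$ contain the
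coefficients of $\x_0$ in this order, and put $\z=\R\x$.

We use a superscript $(i)$ to mean that the first $i-1$ entries of a vector are
set to zero, and we write $\rho_i=\|\x^{(i)}\|$. As $\R$ is upper triangular,
$\z^{(i)}-\x^{(i)}=((\R-\I)\x^{(i)})^{(i)}$. Hence
\begin{equation}\label{eqn:tails}
  \|\z^{(i)}-\x^{(i)}\|\le\delta\rho_i,\qquad
  \|\R^T\z^{(i)}-\x^{(i)}\|\le(2\delta+\delta^2)\rho_i\le0.21\,\rho_i .
\end{equation}
The residual before step $i$ is $\mathbf Q\z^{(i)}$, so $\rho_i>0$ at every step
that is executed. Its correlations with the listed atoms are the entries of
$\R^T\z^{(i)}$. In particular, its correlation with the atom selected at step $i$
is $R_{ii}z_i$.

For each integer $\ell$, let $I_\ell$ be the interval of positions $i$ in the
list with $2^{-\ell-1}<\rho_i\le2^{-\ell}$. Let $S_\ell$ be the set of positions
of true atoms in $I_\ell\cup I_{\ell+1}$. Consider an executed step
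$i\in I_\ell$. The part of $\x^{(i)}$ outside $S_\ell$ has norm at most
$2^{-\ell-2}<\rho_i/2$, so the part on $S_\ell$ has norm at least
$\sqrt3\,\rho_i/2$. By \eqref{eqn:tails}, the correlations indexed by $S_\ell$
have norm at least $0.65\,\rho_i$. Since OMP selects the largest correlation and
$R_{ii}\le1.1$,
\begin{equation}\label{eqn:step}
  |z_i|\ge\frac{0.65\,\rho_i}{1.1\sqrt{|S_\ell|}}
  \ge\frac{2^{-\ell-2}}{\sqrt{|S_\ell|}} .
\end{equation}

At a wrong step $x_i=0$. Applying the first inequality of \eqref{eqn:tails} at
the first position of $I_\ell$, we find that the sum of $z_i^2$ over the wrong
steps in $I_\ell$ is at most $\delta^24^{-\ell}$. By \eqref{eqn:step} there are at
most $16\delta^2|S_\ell|$ such steps.

Each true atom belongs to at most two of the sets $S_\ell$, so the total number
of wrong steps is at most $32\delta^2m<w+1$. The run therefore ended with zero
residual. Since the listed atoms are independent, all the true atoms were
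selected and the returned coefficients are those of $\x_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Give $\A$ independent $N(0,1/d)$ entries. Fix an ordered list of $q=2m$ distinct
atoms, noting that $q\le d$. By the Bartlett decomposition \cite{Muirhead}, the
entries of $\sqrt d\,\R$ on and above the diagonal are independent. Those above
the diagonal are standard normal, and the $i$th diagonal entry has the
$\chi_{d-i+1}$ distribution.

A full $q\times q$ standard Gaussian matrix has expected norm at most $2\sqrt q$
\cite{DavidsonSzarek}. By Jensen's inequality the same holds for its strictly
upper triangular part. Also $\sqrt{k-1}\le\E\chi_k\le\sqrt k$, so the mean of
each diagonal entry is within $\sqrt q$ of $\sqrt d$. Gaussian concentration for
$1$-Lipschitz functions now gives
\[
  \Pr\bigl(\sqrt d\,\|\R-\I\|>3\sqrt q+2u\bigr)\le(2q+1)e^{-u^2/2}.
\]
Take $u^2=12m\ln n$. There are at most $n^{2m}$ lists, and $(4m+1)n^{-4m}<1$. So
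there is an atom set for which every list of length $2m$ satisfies
\[
  \|\R-\I\|\le\eta,\qquad\eta=12\sqrt{m\ln n/d}\le\tfrac1{21}.
\]
The factor of a shorter list is a leading block of one of these, and satisfies
the same bound. In particular, all atoms have lengths in $[1-\eta,1+\eta]$.

Normalizing the atoms replaces $\R$ by $\R\mathbf D^{-1}$, where $\mathbf D$ is
the diagonal matrix of their lengths. Then
\[
  \|\R\mathbf D^{-1}-\I\|\le\frac{2\eta}{1-\eta}\le\delta,\qquad
  \delta=26\sqrt{m\ln n/d}\le\tfrac1{10}.
\]
Lemma~\ref{lem:triangular} applies to this dictionary and gives
$w\le32\cdot26^2\,(m^2/d)\ln n\le10^5(m^2/d)\ln n$.
\end{proof}

\section{Conclusions}

We have determined, up to logarithmic factors, what eventual recovery can
achieve on a redundant atom set. With $w\le m$ extra steps, OMP can recover all
representations with about $\sqrt{d(w+1)}$ terms, and no more. Atoms of unequal
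length, preconditioning and other linear selection rules cannot improve this by
more than logarithmic factors. The reason is geometric: a short run has few
decision cones, one of these must be large, and a large cone contains sparse
signals that omit many of the atoms selected on it.

The logarithms remain unsettled. In Corollary~\ref{cor:exponent} the bounds
differ by a factor of order $\ln d$, and in general by at most a factor of order
$\ln^2n$. When $m$, $d$ and $n$ are proportional, Theorem~\ref{thm:lower} shows
that at least a constant multiple of $m/\ln m$ extra steps are needed. We do not
know whether a constant multiple of $m$ is needed in that case.

\end{document}
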